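\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\OO}{\mathcal{O}}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Generalized Bell states, one column at a time]{An elementary proof of the limit theorem for generalized Bell states through conjugate random quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random matrices, Random unit vectors, Quantum information theory, Random quantum channel}

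\begin{abstract}
Collins, Fukuda and Nechita found the almost sure limit of the output spectrum when a deterministic generalized Bell state passes through a Haar random channel and its conjugate, with fixed output dimension and with input dimension proportional to that of the environment. We give a short, self-contained proof of their theorem. It treats a randomly rotated matrix one column at a time, and its only probabilistic estimate concerns a quadratic form in a single uniform unit vector. It uses no Weingarten calculus, no asymptotic freeness and no concentration theorem on the unitary group. The deterministic inputs need only have a convergent overlap with the Bell state. The asymptotic optimality of the Bell state among deterministic inputs follows.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
How much entanglement can help in sending classical messages through a quantum channel $\Phi$ is closely tied to the minimum output entropy
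\[
S_{\min}(\Phi)=\min_\rho S(\Phi(\rho)),\qquad S(\rho)=-\Tr[\rho\log\rho].
\]
Shor \cite{shor} proved that this quantity is additive for all channels if and only if the Holevo capacity is. Hastings \cite{hastings} then found channels for which
\[
S_{\min}(\Phi\otimes\bar\Phi)<S_{\min}(\Phi)+S_{\min}(\bar\Phi).
\]
Following Hayden and Winter \cite{hw}, he bounded the left-hand side by using a Bell state as input. For Haar random channels, the limiting output spectrum for this input was computed by Collins and Nechita \cite{cn}.

Collins, Fukuda and Nechita \cite{cfn} asked whether a different fixed input could do better. Let the output dimension $k$ be fixed, let the environment have dimension $n\to\infty$, and let the input dimension be $tnk$. Their main result \cite[Theorem 3.1]{cfn} concerns deterministic pure inputs whose Schmidt coefficients are $O(n^{-1/2})$ and whose overlap with the Bell state is $m+O(n^{-2})$. It states that, almost surely, one output eigenvalue tends to $t|m|^2+(1-t|m|^2)/k^2$ and the others tend to $(1-t|m|^2)/k^2$. Within this class, the Bell state therefore has the least limiting output entropy.

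The proof in \cite{cfn} expands the $p$-th moment of the output, for every $p$, as a Weingarten sum over pairs of permutations of $2p$ points. It identifies and sums the dominant terms, and repeats the expansion on $4p$ points to bound the variance. With the same calculus, Fukuda and Nechita \cite{fn1} found the limiting output matrix for tensor powers of the conjugate pair when $t=1/k$; their expansion already needs no bound on the Schmidt coefficients. For orthogonal channels and arbitrary fixed inputs, they obtained convergence in probability, again by Weingarten calculus \cite{fn2}.

As the output has fixed size, one can also study its entries instead of its moments. For the Bell input this is done in \cite[Theorem IV.1]{llnw}, for another ensemble, and in \cite{lw}, for the free limit of the present one. We use this reduction as well. It leads to traces $\Tr[M^*XMY]$ in which $M$ is a randomly rotated matrix, and there are two standard ways to evaluate them. One is asymptotic freeness \cite{voiculescu}. The other is to compute the mean by $U\otimes\bar U$ twirling \cite{hh} and to invoke concentration of measure on the unitary group \cite{gm}. Both leave the control of the fluctuations to a substantial outside theorem.

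In this note we show that no such theorem is needed. For a fixed unit vector $x$, the vector $Mx$ is a nearly deterministic multiple of $x$ plus a vector whose direction is uniform in $x^\perp$. This determines $x^*M^*XMx$, for traceless $X$, so precisely that the errors can be added over an eigenbasis of $Y$ by the triangle inequality. The joint distribution of two columns is never used, and the limit and the fluctuation bound come from one computation. The ingredients are classical. Lemma \ref{lem:sphere} is a spherical form of the usual estimate for quadratic forms (compare \cite{bs}). Splitting one uniform vector off a Haar matrix goes back at least to \cite{ds}, and is a basic tool in \cite{bes}. Our contribution is the resulting short proof of the theorem of \cite{cfn}.

Section \ref{sec:review} sets up the model and proves the estimate on the sphere. Section \ref{sec:bell} proves the limit theorem and deduces the optimality of the Bell state among deterministic inputs. Section \ref{sec:mixed} extends the limit theorem to mixed inputs, and Section \ref{sec:discussion} comments on its scope.

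\section{Review on random quantum channels and random unit vectors}\label{sec:review}

We write $\tr$ for the trace divided by the dimension, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_\infty$ for the operator norm.

\subsection{Random quantum channels}
Let $k\geq2$, $N=nk$ and $1\leq d\leq N$. Let $U$ be a Haar distributed unitary on $\C^N=\C^k\otimes\C^n$, and let $V:\C^d\to\C^N$ consist of its first $d$ columns. As in \cite{cfn}, we work with the channels
\[
\Phi^C(\rho)=\Tr_{\C^n}[V\rho V^*],\qquad \bar\Phi^C(\rho)=\Tr_{\C^n}[\bar V\rho\bar V^*],
\]
whose outputs are $k\times k$ matrices. Tracing out $\C^k$ instead defines $\Phi$ and $\bar\Phi$. On a pure input, $\Phi\otimes\bar\Phi$ and $\Phi^C\otimes\bar\Phi^C$ produce the same non-zero eigenvalues.

\subsection{Bell states and isotropic states}
To a matrix $A=(a_{ij})$ we associate the vector $\vect A=\sum_{i,j}a_{ij}|i\rangle|j\rangle$. Then
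\begin{equation}\label{eq:vec}
\langle\vect A,\vect B\rangle=\Tr[A^*B],\qquad (P\otimes Q^T)\vect A=\vect(PAQ).
\end{equation}
The Bell state in dimension $d$ is $|\phi_d\rangle=\vect(I_d/\sqrt d)$. For $0\leq\theta\leq1$, define the isotropic state
\[
\rho_\theta=\theta\,|\phi_k\rangle\langle\phi_k|+(1-\theta)\frac{I_{k^2}}{k^2}.
\]
It has the eigenvalue $\theta+(1-\theta)/k^2$ on $\phi_k$ and the eigenvalue $(1-\theta)/k^2$ on $\phi_k^\perp$.

\subsection{Integration on the sphere}
For a random variable $\xi$ and a number $\varepsilon\geq0$, we write
\[
\xi=\OO(\varepsilon)\quad\text{if}\quad(\E|\xi|^p)^{1/p}\leq c_p\,\varepsilon\quad\text{for all }p\geq1,
\]
where $c_p$ depends on $p$ only, and not on any dimension, matrix or vector involved. By the Cauchy--Schwarz inequality, such bounds can be multiplied, and one can take their square roots. By Minkowski's inequality, any number of bounds with the same constants can be added. These rules require no independence.

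\begin{lemma}\label{lem:sphere}
If $u$ is uniform on the unit sphere of $\C^D$ and $C\in\M_D(\C)$ is deterministic, then
\[
u^*Cu=\tr C+\OO\big(\|C\|_2/D\big).
\]
\end{lemma}

\begin{proof}
Subtracting $(\tr C)I$ and passing to Hermitian real and imaginary parts does not increase $\|C\|_2$. After diagonalizing and scaling, we may thus assume that $C$ has real diagonal entries $\gamma_i$ and no others, with $\sum\gamma_i=0$ and $\sum\gamma_i^2=1$.

Write $u=g/\|g\|$ with $g$ a standard complex Gaussian vector. The $|g_i|^2$ are independent exponential variables of mean one, and $\|g\|^2$ has mean $D$ and is independent of $u$. For $s=\pm1/2$, Jensen's inequality conditionally on $u$ gives
\[
\E e^{sD\,u^*Cu}\leq\E e^{s\,g^*Cg}=\prod_i\frac1{1-s\gamma_i}\leq\prod_ie^{s\gamma_i+s^2\gamma_i^2}=e^{1/4},
\]
where we used $-\log(1-y)\leq y+y^2$ for $|y|\leq1/2$. Hence $\E e^{D|u^*Cu|/2}\leq2e^{1/4}$, which bounds every moment of $D\,u^*Cu$.
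\end{proof}

\section{Generalized Bell states for $U\otimes\bar U$}\label{sec:bell}

Fix $k$ and $t\in(0,1)$, and let $n\to\infty$ with $d=d_n\sim tnk$. The joint law of the unitaries for different $n$ is arbitrary. The input is a deterministic unit vector
\[
|\psi_n\rangle=\vect A_n,\qquad A_n\in\M_d(\C),\qquad\|A_n\|_2=1.
\]
We study its output $Z_n$ through the number $\theta_n$, where
\[
Z_n=[\Phi^C\otimes\bar\Phi^C](|\psi_n\rangle\langle\psi_n|),\qquad
\theta_n=\frac{|\Tr A_n|^2}{N}=\frac dN\,|\langle\phi_d|\psi_n\rangle|^2\in[0,1].
\]

\subsection{Well-behaved inputs}
One hypothesis is enough for convergence.

\smallskip
\noindent{\bf Assumption:} $\Tr[A_n]/\sqrt{tnk}\to m$ for some $m\in\C$.
\smallskip

In \cite{cfn} this convergence is required to have rate $O(n^{-2})$, and it is also assumed that $\|A_n\|_\infty=O(n^{-1/2})$. Part (ii) below therefore contains \cite[Theorem 3.1]{cfn}.

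\begin{theorem}\label{thm:main}
\textup{(i)} For every $n$ and every deterministic unit vector $\psi_n$,
\begin{equation}\label{eq:rate}
\|Z_n-\rho_{\theta_n}\|_2=\OO\big(k^2N^{-1/2}\big).
\end{equation}

\textup{(ii)} Under the Assumption, $Z_n\to\rho_{t|m|^2}$ almost surely. In particular, almost surely the ordered eigenvalues of $Z_n$ converge to $(\lambda_1,\lambda_2,\ldots,\lambda_2)$, and the empirical eigenvalue distribution converges to
\[
\frac1{k^2}\left[\delta_{\lambda_1}+(k^2-1)\delta_{\lambda_2}\right],\qquad
\lambda_1=t|m|^2+\frac{1-t|m|^2}{k^2},\qquad\lambda_2=\frac{1-t|m|^2}{k^2}.
\]
\end{theorem}

\begin{proof}
Let $B=A_n\oplus0\in\M_N(\C)$, and put $\theta=\theta_n$ and $M=VA_nV^*=UBU^*$. Thus
\[
\|B\|_2=1,\qquad|\tr B|^2=\theta/N\leq1/N.
\]

{\bf Step 1: reduction to a trace.}
By \eqref{eq:vec}, $(V\otimes\bar V)|\psi_n\rangle=\vect M$. For $P,Q\in\M_k(\C)$, set $X=P\otimes I_n$ and $Y=Q\otimes I_n$. Using \eqref{eq:vec} again,
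\begin{align*}
\Tr[Z_n(P\otimes Q^T)]&=\Tr[M^*XMY],\\
\Tr[\rho_\theta(P\otimes Q^T)]&=\theta\tr[XY]+(1-\theta)\tr X\tr Y.
\end{align*}
When $P$ and $Q$ run over an orthonormal basis of $\M_k(\C)$ made of Hermitian matrices, the $k^4$ matrices $P\otimes Q^T$ form an orthonormal basis of $\M_{k^2}(\C)$. So \eqref{eq:rate} follows once we show that
\begin{equation}\label{eq:trace}
\Tr[M^*XMY]=\theta\tr[XY]+(1-\theta)\tr X\tr Y+\OO(N^{-1/2})
\end{equation}
for all deterministic Hermitian $X,Y\in\M_N(\C)$ with $\|X\|_\infty,\|Y\|_\infty\leq1$. The traceless part of $X$ has norm at most $2$, so by linearity it suffices to treat the cases $X=I$ and $\tr X=0$.

For $X=I$, diagonalize $B^*B=\sum_js_jb_jb_j^*$, with $s_j\geq0$ and $\sum s_j=1$. Each $Ub_j$ is a uniform unit vector and $\|Y\|_2\leq\sqrt N$, so Lemma \ref{lem:sphere} gives
\[
\Tr[M^*MY]=\sum_js_j\,(Ub_j)^*Y(Ub_j)=\tr Y+\OO(N^{-1/2}),
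\]
as required. From now on, $\tr X=0$.

\smallskip
{\bf Step 2: one column.}
Fix a unit vector $x\in\C^N$ and decompose
\[
Mx=\alpha x+rw,\qquad\alpha=x^*Mx,\quad r\geq0,\quad w\perp x,\quad\|w\|=1.
\]
On the event $r=0$, draw $w$ uniformly and independently of $U$. If a unitary $W$ fixes $x$, replacing $U$ by $WU$ preserves the Haar measure and changes $Mx$ into $WMx$. Hence $w$ is uniform on the unit sphere of $x^\perp$.

Apply Lemma \ref{lem:sphere} to the uniform vector $U^*x$ and the matrices $B$ and $B^*B$, noting that $\|B^*B\|_2\leq\Tr[B^*B]=1$. We get $\alpha=\tr B+\OO(N^{-1})$ and $|\alpha|^2+r^2=\|Mx\|^2=\OO(N^{-1})$. Therefore
\begin{equation}\label{eq:lengths}
|\alpha|^2=\frac\theta N+\OO(N^{-3/2}),\qquad\alpha=\OO(N^{-1/2}),\qquad r=\OO(N^{-1/2}).
\end{equation}
Next apply the lemma to $w$, in dimension $N-1\geq N/2$, with the compressions of $X$ and $Xxx^*X$ to $x^\perp$. The first has trace $-x^*Xx\in[-1,1]$ and Hilbert--Schmidt norm at most $\sqrt N$. The second is positive with trace at most $1$, and its quadratic form at $w$ is $|x^*Xw|^2$. Therefore
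\begin{equation}\label{eq:direction}
w^*Xw=\OO(N^{-1/2}),\qquad x^*Xw=\OO(N^{-1/2}).
\end{equation}
Together, \eqref{eq:lengths} and \eqref{eq:direction} give
\begin{equation}\label{eq:column}
\begin{aligned}
x^*M^*XMx&=|\alpha|^2\,x^*Xx+2r\operatorname{Re}(\bar\alpha\,x^*Xw)+r^2\,w^*Xw\\
&=\frac\theta N\,x^*Xx+\OO(N^{-3/2}).
\end{aligned}
\end{equation}

\smallskip
{\bf Step 3: adding the columns.}
Diagonalize $Y=\sum_{j=1}^Ny_jx_jx_j^*$, with $|y_j|\leq1$. The constants in \eqref{eq:column} do not depend on $x$, so
\[
\Tr[M^*XMY]=\sum_{j=1}^Ny_j\,x_j^*M^*XMx_j=\theta\tr[XY]+\OO(N^{-1/2}).
\]
This proves \eqref{eq:trace}, and with it (i).

Taking $p=4$ in \eqref{eq:rate}, we find $\E\sum_n\|Z_n-\rho_{\theta_n}\|_2^4\leq c_4^4k^6\sum_nn^{-2}<\infty$. The series is thus finite almost surely, and so
\begin{equation}\label{eq:as}
Z_n-\rho_{\theta_n}\to0\quad\text{almost surely.}
\end{equation}
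Under the Assumption, $\theta_n\to t|m|^2$. The ordered eigenvalues of a Hermitian matrix of fixed size depend continuously on it, and (ii) follows.
\end{proof}

\subsection{Consequences of Theorem \ref{thm:main}}

\subsubsection*{Example 1: the Bell state.}
For $A_n=I_d/\sqrt d$ we have $m=1$. The output tends almost surely to $\rho_t$, whose spectrum is the one found in \cite{cn}.

\subsubsection*{Example 2: a dephased Bell state.}
For $A_n=d^{-1/2}\operatorname{diag}(e^{2\pi ij/d})_{j=1}^d$ with $d\geq2$, the trace vanishes. The input is maximally entangled, but its output tends almost surely to $I/k^2$.

\medskip
Since \eqref{eq:as} does not use the Assumption, the optimality statement \cite[Theorem 3.4]{cfn} holds among all deterministic pure inputs.

\begin{theorem}\label{thm:optimal}
For every deterministic sequence of unit vectors $\psi_n$, almost surely
\[
\liminf_{n\to\infty}S(Z_n)\geq S(\rho_t).
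\]
Moreover, $S(Z_n)\to S(\rho_t)$ almost surely if and only if $|\langle\phi_d|\psi_n\rangle|\to1$. In particular, the Bell state attains the bound.
\end{theorem}

\begin{proof}
The function $h(\theta)=S(\rho_\theta)$ is continuous on $[0,1]$. It is strictly decreasing, because
\[
h'(\theta)=-\Big(1-\frac1{k^2}\Big)\log\Big(1+\frac{k^2\theta}{1-\theta}\Big)<0\qquad(0<\theta<1).
\]
By \eqref{eq:as} and the uniform continuity of $S$ on states of size $k^2$, we have $S(Z_n)-h(\theta_n)\to0$ almost surely. Finally, $\limsup\theta_n\leq t$, and $\theta_n\to t$ exactly when $|\langle\phi_d|\psi_n\rangle|\to1$.
\end{proof}

\begin{remark}
We have $\min_{|z|=1}\|A_n-zI_d/\sqrt d\|_2^2=2-2|\langle\phi_d|\psi_n\rangle|$. The optimal sequence is therefore unique up to phases and up to perturbations whose norm tends to zero.
\end{remark}

\subsection{Ill-behaved inputs}
Inputs of small Schmidt rank need no separate argument. Indeed,
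\[
|\Tr A_n|^2\leq(\rank A_n)\|A_n\|_2^2=\rank A_n.
\]
If $\rank A_n=o(n)$, then $\theta_n\to0$, and $Z_n\to I/k^2$ almost surely by \eqref{eq:as}. This covers both cases of \cite[Section 3.3]{cfn}.

\section{Non-pure inputs for $\Phi^C\otimes\bar\Phi^C$}\label{sec:mixed}

The bound \eqref{eq:rate} is uniform in the input, so it passes to mixtures.

\begin{proposition}
Let $\sigma_n$ be deterministic states on $\C^d\otimes\C^d$. Then \eqref{eq:rate} and \eqref{eq:as} hold with
\[
Z_n=[\Phi^C\otimes\bar\Phi^C](\sigma_n),\qquad\theta_n=\frac dN\langle\phi_d|\sigma_n|\phi_d\rangle.
\]
\end{proposition}

\begin{proof}
The matrix $Z_n-\rho_{\theta_n}$ is an affine function of $\sigma_n$. Write $\sigma_n$ as a convex combination of pure states. Theorem \ref{thm:main}(i) and Minkowski's inequality give \eqref{eq:rate}, and \eqref{eq:as} follows as before.
\end{proof}

For example, take $d=n$ divisible by a fixed integer $l$, and write each input space as $\C^l\otimes\C^{n/l}$. Let $\sigma_n$ be maximally mixed on the two factors $\C^l$ and a Bell state on the other two. Then $\theta_n=1/(kl^2)$, and we recover \cite[Theorem 6.1]{cfn} with almost sure convergence.

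\section{Discussion}\label{sec:discussion}

Adding the columns by the triangle inequality ignores any cancellation between them. For this reason we use a fourth moment, whereas \cite{cfn} uses a variance bound of order $n^{-2}$ under its stronger hypotheses. Over all deterministic inputs, however, the order $n^{-1/2}$ in \eqref{eq:rate} cannot be improved. For $|\psi_n\rangle=|1\rangle|1\rangle$, the variable $\Tr[Z_n(|1\rangle\langle1|\otimes I_k)]$ is the squared length of $n$ coordinates of a uniform unit vector in $\C^N$. It has the Beta$(n,N-n)$ law, whose variance is $(k-1)/(k^2(N+1))$.

We have treated only the conjugate pair with output of fixed size, and not the other models in \cite{cfn}. As in the theorems of that paper, the input is chosen before the channel is drawn. Theorem \ref{thm:optimal} therefore does not determine $S_{\min}(\Phi\otimes\bar\Phi)$, whose minimizer may depend on $U$.

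\end{document}
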